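\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\cW}{\mathcal{W}}

\title{\bf A Short Proof of Memory-Type Null Controllability for Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of L\"u, Zhang and Zuazua on the memory-type null controllability of the wave equation with a lower order memory term. We assume their Moving Geometric Control Condition, with the usual convention that rays have no contact of infinite order with the boundary, and that the control region is nonempty at every time. The kernel $M$ need only be $C^1$, with $M(T,\cdot)$ not vanishing identically on any interval, and the initial data need only have finite energy. One integration in time of the adjoint equation replaces the coupled PDE-ODE system of the original proof. If the control region may be empty at some times, the conclusion can fail even for smooth kernels, and the same argument gives a necessary and sufficient condition for it to hold.
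\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B05, 93B07, 35L05, 35R09.

\medskip
\noindent{\bf Key Words}. Wave equations with memory, memory-type null controllability, moving control, compactness-uniqueness.

\section{Introduction}

We consider the following controlled wave equation with memory:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_{tt}-\Delta y+\int_0^tM(t,s)y(s)\,ds=\chi_Ou&\text{in }Q=(0,T)\times\Om,\\[2mm]
y=0&\text{on }(0,T)\times\partial\Om,\\[1mm]
y(0)=y_0,\quad y_t(0)=y_1&\text{in }\Om.
\end{array}\right.
\end{equation}
Here $\Om\subset\R^d$ is a bounded connected open set with $C^\infty$ boundary, $T>0$, and $M\in C([0,T]^2)$. The control $u\in L^2(O)$ acts on an open set $O\subset Q$, whose section at time $t$ is denoted by $O(t)$. All functions are real-valued. We write $A=-\Delta$, with domain $V=H^2(\Om)\cap H^1_0(\Om)$. For $(y_0,y_1)\in H_0^1(\Om)\times L^2(\Om)$, the system \eqref{sys} has a unique solution in $C([0,T];H^1_0(\Om))\cap C^1([0,T];L^2(\Om))$ (see the Appendix).

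\begin{definition}[\cite{CZZ,LZZ}]\label{def-mem}
The system \eqref{sys} is \emph{memory-type null controllable} if, for each $(y_0,y_1)\in V\times H_0^1(\Om)$, some $u\in L^2(O)$ yields
\begin{equation}\label{rest}
y(T)=0,\qquad y_t(T)=0,\qquad \int_0^TM(T,s)y(s)\,ds=0.
\end{equation}
\end{definition}

The main theorem of L\"u, Zhang and Zuazua \cite[Theorem 3.1]{LZZ} asserts this property when $O$ fulfills the Moving Geometric Control Condition (MGCC, for short; see Definition \ref{def-mgcc}) and
\begin{equation}\label{old}
M\in C^3([0,T]^2),\qquad M(t,0)M(T,t)\ne0\quad\text{for all }t\in[0,T].
\end{equation}
As in that theorem, the equation has no other lower order terms; we return to this in Section \ref{sec-com}. The contributions of the present paper are the following.

i) We prove the theorem directly, for control regions with $O(t)\neq\emptyset$ at every time. The proof applies to all data in $H^1_0(\Om)\times L^2(\Om)$, and uses only the following consequence of \eqref{old}:
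\begin{equation}\label{new}
M\in C^1([0,T]^2),\qquad M(T,\cdot)\not\equiv0\ \text{ on each open subinterval of }(0,T).
\end{equation}

ii) The wording of \cite{LZZ} does not exclude empty sections $O(t)$. We show that the theorem is false if they are admitted without restriction. Our proof determines exactly when the conclusion holds in that case, so it covers every instance in which the statement is true.

The one substantial result that we quote is the observability of the wave equation \emph{without memory} from a moving region \cite{LLTT}. It is also the starting point of \cite{LZZ}. It requires that no ray have a contact of infinite order with the boundary, and we count this as part of the MGCC.

Controllability of the pair $(y,y_t)$ alone has long been studied by viewing the memory as a perturbation (see \cite{Kim,Pandolfi,Yan}). The last requirement in \eqref{rest} comes from \cite{CZZ}, and moving controls were used for related models in \cite{BM,CRZ,MRR}. The only proof of the above theorem known to us is the original one. It passes to a coupled PDE-ODE system and establishes an observability estimate with an $H^2$ norm of the observation, by a bootstrap with propagation of singularities. It then removes the time derivatives from that norm by constructing controls in $L^2(0,T;V')$ with the operator $(\partial_{tt}+\Delta)^2$, and finally shifts the estimate by $A^{-1}$.

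We need none of these constructions. The adjoint equation contains a function $q(x)$, dual to the memory constraint, which does not depend on time. Integrating the equation against a test function of $t$ gives an elliptic equation, and hence a formula for $A^{-1}q$ in terms of the $L^2$ observation and a compact remainder. After that, $q$ is merely part of a source term which is $C^1$ in time, and Duhamel's formula gains two derivatives on such terms. So $q$ and the wave can be estimated one after the other.

Several ideas are borrowed. From \cite{LZZ} we keep the adjoint equation, the compactness-uniqueness scheme, and the device of applying the Laplacian to the solutions that vanish on $O$. The scheme follows \cite{BLR} and rests on Peetre's lemma \cite{Peetre}; see \cite{DO,Olive} for abstract versions, which describe finite dimensional obstructions for autonomous systems. For heat equations with memory, a non-propagating part of the solution, given by a negative power of $A$, was isolated in \cite{WZZ1,WZZ2}, and our formula for $A^{-1}q$ is in the same spirit. Difference quotients in time were combined with observability to gain regularity in \cite{EZ}.

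Section \ref{sec-ker} discusses the condition that arises for empty sections, and Section \ref{sec-main} states the main result. Section \ref{sec-red} reduces it to two properties of the adjoint equation, and Section \ref{sec-proof} contains the proof. Some comments are collected in Section \ref{sec-com}.

\section{A condition on the memory kernel}\label{sec-ker}

Let $J=\{t\in(0,T)\mid O(t)\ne\emptyset\}$, an open set. On an eigenfunction of $A$ with eigenvalue $\lambda$, the adjoint equation of \eqref{sys} becomes
\begin{equation}\label{ode}
a''(t)+\lambda a(t)+\int_t^TM(s,t)a(s)\,ds+M(T,t)\,c=0,\qquad t\in[0,T],
\end{equation}
where $a\in C^2([0,T])$ and $c\in\R$. We introduce the following condition.

\medskip
\noindent{\bf (U)} {\it For every eigenvalue $\lambda$ of $A$, every solution $(a,c)$ of \eqref{ode} with $a=0$ on $J$ satisfies $a(0)=a'(0)=0$.}
\medskip

Condition (U) is trivially true when $J=(0,T)$, and more generally when $0\in\overline J$. It is also true when $T\in\overline J$ and $M(T,T)\neq0$. Indeed, $a$, $a'$ and $a''$ then vanish at $T$, so $c=0$, and $a\equiv0$ by uniqueness for Volterra equations. In general it can fail.

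\begin{example}\label{ex}
Let $T=4$ and $O=(1,2)\times\Om$, and let $\lambda$ be an eigenvalue of $A$. Let $\mu>0$ solve $\mu^3+\lambda\mu=1$. Take $\theta\in C^\infty([0,4];[0,1])$ with $\theta=0$ on $[1,2]$ and $\theta=1$ on $[0,\frac12]\cup[3,4]$. Put
\[
a(t)=\theta(t)e^{\mu t},\qquad c=-\frac{e^{4\mu}}{\mu},\qquad g(t)=-a''(t)-\lambda a(t)-\int_t^4a(s)\,ds-c.
\]
Then $g=0$ on $[3,4]$, and $g(0)=\int_0^4(1-\theta(s))e^{\mu s}ds>0$. Choose $0\le\psi\in C_0^\infty(3,4)$ with $\int_3^4\psi a\,ds=1$, and set
\[
M(s,t)=1+\psi(s)g(t).
\]
This kernel is smooth, $M(4,t)=1$ and $M(s,0)\ge1$, so \eqref{old} holds. Since $g(t)\int_t^4\psi a\,ds=g(t)$ for all $t$, the pair $(a,c)$ solves \eqref{ode}. But $a=0$ on $J=(1,2)$ and $a(0)=1$. Hence (U) fails.
\end{example}

\section{MGCC and the main result}\label{sec-main}

By a \emph{ray} we mean the projection $t\mapsto(t,x(t))\in\R\times\overline\Om$ of a generalized bicharacteristic of the wave operator. As in \cite{LLTT}, it is understood that no ray has a contact of infinite order with the boundary.

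\begin{definition}[{\cite[Definition 3.1]{LZZ}}]\label{def-mgcc}
The set $O$ fulfills the MGCC if
\begin{enumerate}
\item[1)] $O=\widetilde O\cap Q$, where $\widetilde O$ is a relatively open subset of $(0,T)\times\overline\Om$ that meets every ray;
\item[2)] $\displaystyle L_O=\inf_{x\in\Om}\ \sup\big\{t_2-t_1\ \big|\ (t_1,t_2)\times\{x\}\subset O\big\}>0$, with $\sup\emptyset=0$.
\end{enumerate}
\end{definition}

The set $\widetilde O$ only specifies what it means for a ray gliding along $\partial\Om$ to enter $O$ (see \cite[Remark 1.7]{LLTT}).

\begin{theorem}\label{main}
Assume that $O$ fulfills the MGCC and that $M$ satisfies \eqref{new}.

{\rm i)} If $O(t)\ne\emptyset$ for all $t\in(0,T)$, then \eqref{sys} is memory-type null controllable.

{\rm ii)} If empty sections are allowed, then \eqref{sys} is memory-type null controllable if and only if {\rm(U)} holds.

\noindent Whenever {\rm(U)} holds, and in particular in case {\rm i)}, one can achieve \eqref{rest} for every $(y_0,y_1)\in H^1_0(\Om)\times L^2(\Om)$, with $|u|_{L^2(O)}\le C|(y_0,y_1)|_{H^1_0(\Om)\times L^2(\Om)}$.
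\end{theorem}

\begin{remark}
In Example \ref{ex}, both the MGCC and \eqref{old} hold, yet by ii) the system is not memory-type null controllable. The step of \cite[Subsection 5.2]{LZZ} that is affected concludes that a solution of an integro-differential system vanishes because its Cauchy data vanish at some $t_0\in(0,T)$. This does not follow, as the memory integral runs over $(t,T)$. When the sections are nonempty, analyticity of the eigenfunctions replaces that step.
\end{remark}

\section{Reduction to two properties of the adjoint equation}\label{sec-red}

From now on the MGCC and \eqref{new} are assumed. Let $(H_\sigma)_{\sigma\in\R}$ be the Hilbert scale of $A$, with norms $|v|_\sigma=|A^{\sigma/2}v|_{L^2(\Om)}$. Thus $H_2$, $H_1$, $H_0$, $H_{-1}$, $H_{-2}$ are $V$, $H^1_0(\Om)$, $L^2(\Om)$, $H^{-1}(\Om)$, $V'$, respectively. The bracket $\langle\cdot,\cdot\rangle$ is the pairing that extends the inner product of $L^2(\Om)$. We abbreviate $C^k([0,T];H_\sigma)$ to $C^k(H_\sigma)$, and put
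\[
\cW_\sigma=C(H_\sigma)\cap C^1(H_{\sigma-1})\cap C^2(H_{\sigma-2}).
\]
A \emph{free wave} is a solution $r\in C(\R;H_0)\cap C^1(\R;H_{-1})$ of $r_{tt}+Ar=0$.

We need two facts on the wave equation without memory.

\begin{lemma}\label{lem-free}
For $\delta>0$, let $O_\delta=\{(t,x)\mid[t-\delta,t+\delta]\times\{x\}\subset O\}$. There exist $\delta>0$ and $C>0$ such that every free wave satisfies
\begin{equation}\label{free}
|r(T)|_0+|r_t(T)|_{-1}\le C|r|_{L^2(O_\delta)}.
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Theorem 1.8$'$]{LLTT}, if a relatively open set $U\subset(0,T)\times\overline\Om$ meets every ray, then $|r(0)|_0^2+|r_t(0)|_{-1}^2\le C|r|^2_{L^2(U\cap Q)}$ for all free waves. (Apply that theorem with any final time larger than $T$.) The left hand side is a conserved quantity.

Define $\widetilde O_\delta$ from $\widetilde O$ as $O_\delta$ is defined from $O$. These sets are relatively open and increase to $\widetilde O$ as $\delta\downarrow0$. The rays form a compact family for uniform convergence on $[0,T]$, because the generalized bicharacteristic flow is continuous (\cite{MS}, \cite[Section 24.3]{Hor}). Each ray meets some $\widetilde O_\delta$, and so do all nearby rays. Hence a single $U=\widetilde O_\delta$ meets every ray.
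\end{proof}

\begin{lemma}\label{lem-duh}
For $f\in C^1(H_{\sigma-2})$, let $k=Sf$ be the solution of $k_{tt}+Ak=f$, $k(T)=k_t(T)=0$. Then $k\in\cW_\sigma$ and $|k|_{\cW_\sigma}\le C|f|_{C^1(H_{\sigma-2})}$.
\end{lemma}

\begin{proof}
With $B=A^{1/2}$, we have $k(t)=\int_t^TB^{-1}\sin((s-t)B)f(s)\,ds$. An integration by parts gives
\begin{align*}
Ak(t)&=f(t)-\cos((T-t)B)f(T)+\int_t^T\cos((s-t)B)f'(s)\,ds,\\
Bk_t(t)&=-\sin((T-t)B)f(T)+\int_t^T\sin((s-t)B)f'(s)\,ds.
\end{align*}
Both right hand sides, and $k_{tt}=f-Ak$, are bounded in $C(H_{\sigma-2})$ by $C|f|_{C^1(H_{\sigma-2})}$.
\end{proof}

Let $X=H_0\times H_{-1}\times H_{-2}$, on which $A$ acts componentwise. For $z=(p_0,p_1,q)\in X$, the adjoint equation is
\begin{equation}\label{adj}
p_{tt}+Ap+\int_t^TM(s,t)p(s)\,ds+M(T,t)q=0,\qquad p(T)=p_0,\quad p_t(T)=p_1.
\end{equation}
Equivalently, if $r$ is the free wave with data $(p_0,p_1)$ at time $T$, then
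\begin{equation}\label{split}
p=r+Sf,\qquad f(t)=-M(T,t)q-\int_t^TM(s,t)p(s)\,ds.
\end{equation}
Since $M$ is $C^1$, we have, whenever the right hand side is finite,
\begin{equation}\label{source}
|f|_{C^1(H_\sigma)}\le C\big(|q|_\sigma+|p|_{C(H_\sigma)}\big).
\end{equation}
The next result is routine; it is proved in the Appendix.

\begin{proposition}\label{prop-wp}
For $z\in X$, the equation \eqref{adj} has a unique solution $p\in\cW_0$, and $|p|_{\cW_0}\le C|z|_X$. If also $Az\in X$, then $p\in C(V)$ and the solution with datum $Az$ is $Ap$. If $q\in L^2(\Om)$ and $y$ solves \eqref{sys}, then
\begin{equation}\label{dual}
\begin{split}
&\langle y_t(T),p_0\rangle-\langle y(T),p_1\rangle-\Big\langle\int_0^TM(T,s)y(s)\,ds,\,q\Big\rangle\\
&\qquad=\int_Oup\,dx\,dt+\langle y_1,p(0)\rangle-\langle y_0,p_t(0)\rangle.
\end{split}
\end{equation}
\end{proposition}

Theorem \ref{main} will follow from the two properties below.

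\begin{proposition}\label{prop-key}
Let $N=\{z\in X\mid p=0\text{ a.e. in }O\}$.

{\rm i)} There is $C>0$ such that
\begin{equation}\label{relaxed}
|z|_X\le C\big(|p|_{L^2(O)}+|p|_{C(H_{-2})}\big),\qquad\forall\,z\in X.
\end{equation}

{\rm ii)} $AN\subset N$.
\end{proposition}

\section{Proof of Theorem \ref{main}}\label{sec-proof}

\subsection{A formula for $q$}

Divide $(0,T)$ into open intervals $I_1,\dots,I_n$ of equal length $T/n<L_O/2$, and put
\[
\omega_j=\{x\in\Om\mid\overline{I_j}\times\{x\}\subset O\}.
\]
These sets are open. They cover $\Om$ by Condition 2), since any open subinterval of $(0,T)$ longer than $2T/n$ contains some $\overline{I_j}$. By \eqref{new}, we may choose $\eta_j\in C_0^\infty(I_j)$ with $\int_0^T\eta_j(t)M(T,t)\,dt=1$.

Multiply \eqref{adj} by $\eta_j$, integrate over $(0,T)$, and apply $A^{-1}$. This gives the identity in $L^2(\Om)$
\begin{equation}\label{formula}
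A^{-1}q=g_j-\int_{I_j}\eta_j(t)p(t)\,dt,
\end{equation}
where
\[
g_j=-A^{-1}\int_0^T\zeta_j(s)p(s)\,ds,\qquad\zeta_j(s)=\eta_j''(s)+\int_0^sM(s,t)\eta_j(t)\,dt.
\]
Note that $g_j\in V$ and $|g_j|_0\le C|p|_{C(H_{-2})}$. On $\omega_j$, the integral in \eqref{formula} involves only the values of $p$ in $I_j\times\omega_j\subset O$.

\subsection{Proof of Proposition \ref{prop-key}}

i) By \eqref{formula},
\[
|q|_{-2}=|A^{-1}q|_0\le\sum_{j=1}^n|A^{-1}q|_{L^2(\omega_j)}\le C\big(|p|_{L^2(O)}+|p|_{C(H_{-2})}\big).
\]
By \eqref{free}, \eqref{split}, Lemma \ref{lem-duh} and \eqref{source},
\[
|p_0|_0+|p_1|_{-1}\le C\big(|p|_{L^2(O)}+|Sf|_{L^2(Q)}\big)\le C\big(|p|_{L^2(O)}+|q|_{-2}+|p|_{C(H_{-2})}\big).
\]
Together these give \eqref{relaxed}.

\medskip
ii) Let $z\in N$. We show that $Az\in X$, again treating $q$ first.

By \eqref{formula}, the function $\phi=A^{-1}q$ coincides with $g_j\in V$ on $\omega_j$. The $\omega_j$ form a finite open cover of $\Om$, so $\phi\in H^2(\Om)$. Moreover $|\phi|\le\sum_j|g_j|\in H^1_0(\Om)$, so the trace of $\phi$ vanishes. Hence $\phi\in V$, that is, $q\in H_0$.

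Now \eqref{source} gives $f\in C^1(H_0)$, and Lemma \ref{lem-duh} gives $k=Sf\in C^2(H_0)$. For $0<h<\delta$, write $D_hv(t)=h^{-2}\big(v(t+h)-2v(t)+v(t-h)\big)$. Since $r=-k$ in $O$, we have $D_hr=-D_hk$ in $O_\delta$. Furthermore, $D_hr$ is the free wave with data $-A_h(p_0,p_1)$ at time $T$, where $A_h=2h^{-2}\big(1-\cos(hA^{1/2})\big)$. Thus \eqref{free} yields
\[
|A_hp_0|_0+|A_hp_1|_{-1}\le C|D_hk|_{L^2(O_\delta)}\le C|k_{tt}|_{C(H_0)}.
\]
Letting $h\to0$ and applying Fatou's lemma to the eigenfunction expansions, we get $(Ap_0,Ap_1)\in H_0\times H_{-1}$.

Therefore $Az\in X$. The corresponding solution is $Ap=-\Delta p$, which vanishes in the open set $O$ because $p$ does. Hence $Az\in N$.\qed

\subsection{Completion of the proof of Theorem \ref{main}}

Assume (U). Recall that it holds trivially in case i).

The map $z\mapsto p$ is bounded from $X$ to $\cW_0$, hence compact from $X$ to $C(H_{-2})$ by the Arzel\`a--Ascoli theorem. By \eqref{relaxed}, every bounded sequence in $X$ along which $|p|_{L^2(O)}\to0$ therefore has a convergent subsequence, and the limit lies in $N$. Applying this to unit vectors of $N$, and then to unit vectors of $N^\perp$, we obtain
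\begin{equation}\label{peetre}
\dim N<\infty,\qquad|z|_X\le C|p|_{L^2(O)}\quad\forall\,z\in N^\perp.
\end{equation}

The operator $A$ maps $N$ into itself and is symmetric for the inner product of $X$. So $N$ is spanned by vectors $z$ with $Az=\lambda z$. For such a $z$ we have $Ap=\lambda p$, so $p$ is a continuous function of $t$ with values in a finite dimensional eigenspace of $A$. For $t\in J$, the function $p(t)$ is real analytic in $\Om$ and vanishes on the nonempty open set $O(t)$; hence $p(t)=0$. For every $e$ in the eigenspace, the pair $(a,c)=(\langle p,e\rangle,\langle q,e\rangle)$ thus solves \eqref{ode} with $a=0$ on $J$. By (U), $p(0)=p_t(0)=0$. By linearity, this holds for all $z\in N$.

Consequently, neither side of the inequality
\begin{equation}\label{obs}
|p(0)|_0+|p_t(0)|_{-1}\le C|p|_{L^2(O)}
\end{equation}
changes when $z$ is replaced by its projection on $N^\perp$. So \eqref{peetre} and Proposition \ref{prop-wp} give \eqref{obs} for all $z\in X$.

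Let $(y_0,y_1)\in H_1\times H_0$. By \eqref{obs}, the linear functional $p|_O\mapsto\langle y_0,p_t(0)\rangle-\langle y_1,p(0)\rangle$ is well defined on a subspace of $L^2(O)$, with norm at most $C|(y_0,y_1)|_{H_1\times H_0}$. By the Hahn--Banach and Riesz theorems, it is represented by some $u\in L^2(O)$ obeying the same bound. With this control, the right hand side of \eqref{dual} vanishes for all $(p_0,p_1,q)\in H_0\times H_{-1}\times H_0$. This is \eqref{rest}.

Conversely, suppose that \eqref{sys} is memory-type null controllable. Let $(a,c)$ solve \eqref{ode} with $a=0$ on $J$, and let $Ae=\lambda e$ with $|e|_0=1$. Then $p=ae$ solves \eqref{adj} with $q=ce$, and vanishes in $O$. Take a control achieving \eqref{rest} for $(y_0,y_1)=(-a'(0)e,\,a(0)e)$. Then \eqref{dual} reads $0=a(0)^2+a'(0)^2$, which proves (U).\qed

\section{Further comments and open problems}\label{sec-com}

\begin{itemize}
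\item The model in \cite{LZZ} initially contains terms $\alpha(x)y_t+\beta(x)y$, which are set to zero before the theorem is stated. Theorem \ref{main} i) remains true for constant $\alpha$ and any $\beta\in C^\infty(\overline\Om)$. The substitution $y=e^{-\alpha t/2}w$ removes $\alpha$ and preserves \eqref{new} and \eqref{rest}. For $\beta$, take $A=-\Delta+\beta$, and define the scale $H_\sigma$ by a positive operator $A+\kappa$. Use $(A+\kappa)^{-1}$ and $\zeta_j-\kappa\eta_j$ in \eqref{formula}. In Lemma \ref{lem-duh}, the finitely many nonpositive eigenvalues contribute only ordinary differential equations. Lemma \ref{lem-free} persists by \cite[Remark 1.1]{LLTT}, and unique continuation \cite{Aron} replaces analyticity. For nonconstant $\alpha$, the operator $A$ no longer commutes with the equation. Both our proof and that of \cite{LZZ} use this commutation, and we make no claim in that case.

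\item Condition 1) of the MGCC, including the convention on the order of contact, enters only through \eqref{free}. Theorem \ref{main} therefore holds in any smooth bounded domain, provided that \eqref{free} holds for some $\delta>0$ and $L_O>0$.

\item The derivative of $M$ is needed for \eqref{source}, that is, for the gain of two derivatives in Lemma \ref{lem-duh}. We do not treat merely continuous kernels or kernels depending on $x$; both questions were raised in \cite{LZZ}.
\end{itemize}

\section{Appendix: Proof of Proposition \ref{prop-wp}}

Write $Kp(t)=\int_t^TM(s,t)p(s)\,ds$. By \eqref{split}, the equation \eqref{adj} is equivalent to
\[
(I+SK)p=r-S\big(M(T,\cdot)q\big).
\]
By Lemma \ref{lem-duh}, the right hand side has norm at most $C|z|_X$ in $C(H_0)$. Duhamel's formula gives $|SKp(t)|_0\le C\int_t^T|p(s)|_0\,ds$. Hence the norm of $(SK)^m$ on $C(H_0)$ is at most $(CT)^m/m!$, and $I+SK$ is invertible. The bound in $\cW_0$ then follows from \eqref{split}, \eqref{source} and Lemma \ref{lem-duh}. All the operators involved commute with $A^{-1}$, which gives the assertion about $Az$. The same Neumann series, forward in time and with the energy estimate for sources in $L^2(Q)$, solves \eqref{sys} uniquely in $C(H_1)\cap C^1(H_0)$.

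To prove \eqref{dual}, suppose first that the components of $z$ are multiples of one eigenfunction $e$, with eigenvalue $\lambda$. Then $p=ae$ and $q=ce$, where $(a,c)$ solves \eqref{ode}. The function $b=\langle y,e\rangle\in H^2(0,T)$ satisfies
\[
b''+\lambda b+\int_0^tM(t,s)b(s)\,ds=\langle\chi_Ou,e\rangle.
\]
Multiplying by $a$, integrating by parts twice and using Fubini's theorem, we obtain \eqref{dual}. The general case follows by linearity and density in $H_0\times H_{-1}\times H_0$.\qed

\end{document}
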